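# A Nearly Tight Lower Bound for Sparse $k$-means Clustering with Feature-by-Feature Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso Weighted $k$-means ($LW$-$k$-means) algorithm of Chakraborty and Das is meant to select features cheaply, without distributional assumptions, when the number of features $p$ far exceeds the sample size $n$. We prove that these aims conflict. Because the weight update is separable, each iteration is one pass over the features with memory linear in $n$. We consider two-cluster mixtures of separation $\Delta\ge1$ in which all features have the same marginal law. Any algorithm making $T$ passes over the features with $m$ bits of memory does asymptotically no better than chance unless $Tm\gtrsim p/(\Delta^4\log^5(np))$, however sparse the signal is. The bound is unconditional, and we match it up to logarithmic factors. For $s$ relevant features of strength $a$, it improves the bound $p/s^2$ given by the needle problem to $p/(s^2a^4)$, up to logarithms. Thus, with polylogarithmically many iterations, $LW$-$k$-means and its relatives need essentially as many observations as principal components without any feature selection. In contrast, for strong features the global optimum of the $LW$-$k$-means objective is correct as soon as $\log p=o(n)$.

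## I. Introduction

Clustering becomes difficult when a few informative features are mixed with many irrelevant ones. A popular remedy is to weight the features and alternate between updating the partition and the weights [2], [3]. Chakraborty and Das [1] added a lasso penalty to this scheme. Their $LW$-$k$-means algorithm has a closed-form weight update that produces exact zeros. They proved that the algorithm terminates and that, for fixed $p$, the global optimum of its objective is strongly consistent.

The method is proposed for $p\gg n$. Unlike IF-PCA [5], it is not supposed to depend on the irrelevant features having a recognizable distribution. One would therefore like to improve the consistency theorem in two ways: let $p$ grow, and replace the global optimum by the output of the algorithm. We show how far the two improvements can go together.

The obstruction comes from the closed form itself. Given the partition, each feature determines its own centroid coordinates and its own weight. The features interact only through an $n\times k$ table of distances, and this table is too small to reveal which features depend on one another.

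### A. Relation to Prior Works

Kim and Lim [4] proved risk consistency of sparse $k$-means for $\log p=o(n)$, again for a global optimum. Negative results for Lloyd's algorithm include exponential worst-case running time [6] and an abundance of fixed points in high dimensions [7]. These concern one update rule.

For two Gaussian clusters of large separation $\Delta$, the sample size needed without sparsity is of order $p/\Delta^4$ [8]. With $s$ relevant features, low-degree polynomials indicate a polynomial-time threshold near $\min(s^2,p)/\Delta^4$ [9], [10]. Our bound is unconditional and, for $s\ll\sqrt p$, applies well above that threshold.

We take from Dudeja and Hsu [11] the idea of bounding the iterations of an estimator through its memory. In their work, and in the sparse PCA and correlation bounds of [12], [13], the stream consists of observations. Here it consists of features. The recent preprint [14] also concerns memory–sample trade-offs; we have not been able to compare its theorems with ours.

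The closest results concern the *needle problem*. A stream of $N$ uniform items must be distinguished from one in which each item equals a hidden element with probability $q$. Lovett and Zhang [15], and then Braverman *et al.* [16] without a logarithmic loss, proved that $T$ passes and $m$ bits require $Tm\gtrsim1/(q^2N)$. Taking the items to be columns and adding noise gives $Tm\gtrsim p/s^2$ for detecting about $s$ relevant features. This bound does not grow as the features weaken. On the other hand, two parties need order $\rho^{-2}$ bits to detect a correlation $\rho$ between their strings [17], [18]. Two features of strength $a$ have correlation $a^2$. We show that the cost of rarity and the cost of weakness multiply (Table I).

**Table I. Lower bounds on $Tm$ for $s$ relevant features of strength $a$**

| Reference | Order of the bound | Range |
|---|---|---|
| Needle problem [15], [16] | $p/s^2$ | all $a$ |
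| Framework of [13, Theorem 1.3], applied directly | $p/s^2$ | all $a$ |
| Two-party correlation [17], [18] | $a^{-4}$ | $p=s=2$ |
| Theorem IV.1 | $p/(s^2a^4\log^5(np))$ | $a\le0.9$, $sa^2\ge1$ |

For constant $a$, the needle bound is sharper by logarithmic factors. For weak features, our gain is as large as $s^2$, up to logarithms.

Two ingredients of the proof have precedents. Information costs are summed over intervals of all scales by Braverman and Zamir [19]. Our sequential couplings are discrete relatives of stochastic proofs of entropy inequalities [20].

### B. Summary of Our Contributions

Theorem III.1 shows that $LW$-$k$-means is a feature-streaming algorithm. Theorem IV.1, the main result, bounds the total variation distance between the output of any such algorithm on clustered data and on pure noise. It holds for arbitrary unequal feature strengths and depends only on their Euclidean norm. Theorem V.1 gives matching algorithms. Theorem V.2 shows that, for strong features, the failure lies in the algorithm and not in the objective.

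### C. A Motivating Example

Let every feature be marginally standard normal. Take $n=s=\lceil\log^2p\rceil$, and let the sign of each relevant feature predict the cluster with probability $0.95$. With suitable tuning, the global optimum of $LW$-$k$-means has vanishing error and selects exactly the relevant features. Yet with any tuning, and $p^{0.99}$ iterations in total over all restarts, the algorithm's expected error tends to $1/2$.

For weak features, take $s\approx p^{0.3}$, $\Delta=\log p$ and $n\approx p^{0.7}$. Thresholding the pairwise correlations of the signs recovers the relevant features. The needle bound, $p^{0.4}$, is less than the memory needed for one partition, so it says nothing. Our bound shows that $LW$-$k$-means cannot succeed in fewer than $p^{0.3-o(1)}$ iterations.

## II. Background

### A. Some Preliminary Concepts

We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $\mathsf U$ for the uniform law on the finite set at hand. Densities and $L^1$, $L^2$ norms on finite sets are taken with respect to $\mathsf U$. We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, the log-sum inequality, and Gibbs' inequality: for $f\ge0$ and laws $\nu,R$,
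$$\log E_Rf\ \ge\ E_\nu\log f-\mathrm{KL}(\nu\|R),\tag{1}$$
with equality when $\nu\propto fR$.

If an $n\times N$ matrix $W$ has independent centered entries of bounded subgaussian norm, then with probability at least $1-4e^{-n}$,
$$\|W\|\le C(\sqrt n+\sqrt N),\qquad\|WW'-EWW'\|\le C(\sqrt{nN}+n).\tag{2}$$
See [21, Theorem 4.4.5 and the proof of Theorem 4.6.1]. Throughout, $C$ denotes an absolute constant whose value may change.

### B. The Setup and Notations

Let $n,p\ge2$ and $\Lambda=\log(np)$. The data matrix $X=(x_{il})$ has columns $X_1,\dots,X_p$, and $X_I$ denotes the columns in $I\subseteq[p]$.

**Definition II.1.** Fix a symmetric law $F$ on $\mathbb R$ with no atom at zero. For $y\in\{\pm1\}^n$ and $\theta\in[-1,1]^p$, let $P_{y,\theta}$ be the law of
$$x_{il}=\epsilon_{il}\,|r_{il}|,$$
where all variables on the right are independent, $r_{il}\sim F$, and $\epsilon_{il}\in\{\pm1\}$ has mean $y_i\theta_l$. Write $P_0$ for the case $\theta=0$.

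The labels $y$ are always uniform. The rows are then i.i.d. from a mixture of two product distributions, and every feature has marginal law $F$. Feature $l$ is *relevant* if $\theta_l\ne0$. We let $s$ be the number of relevant features and $\Delta=\|\theta\|_2$. If $F$ has a mean, the cluster means are $\pm\theta E|r_{11}|$. We call $\theta$ *flat of strength $a$* if its nonzero entries are $\pm a$.

The classification error rate of $\hat y\in\{\pm1\}^n$ is $\mathrm{CER}=\frac12-\frac1{2n}|\langle\hat y,y\rangle|$.

### C. $LW$-$k$-means Algorithm

For a partition into $k$ clusters with centroids $(z_{jl})$, let $D_l$ be the within-cluster sum of squares of feature $l$. Given $\alpha,\lambda>0$ and an even integer $\beta\geq2$, the objective of [1] is
$$\frac1n\sum_l\Big(w_l^\beta+\frac\lambda{p^2}w_l\Big)D_l-\alpha\sum_lw_l,\qquad w_l\ge0.\tag{3}$$
The algorithm starts from $k$ random observations and equal weights. It repeatedly sets the centroids to the cluster means, sets
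$$w_l=\Big[\frac1\beta\Big(\frac{n\alpha}{D_l}-\frac\lambda{p^2}\Big)_+\Big]^{1/(\beta-1)}\tag{4}$$
(or $w_l=0$ if $D_l=0$), and assigns observation $i$ to a cluster $j$ minimizing
$$\sum_l\Big(w_l^\beta+\frac\lambda{p^2}w_l\Big)(x_{il}-z_{jl})^2.\tag{5}$$

## III. $LW$-$k$-means as a Feature-Streaming Algorithm

**Definition III.1.** For integers $T,m\ge1$, a *$(T,m)$ feature-streaming algorithm* has a random seed $\omega$, independent of the data, and a state $M\in\{0,1\}^m$, initially zero. In each pass $t=1,\dots,T$, it performs
$$M\leftarrow\Phi_{t,l}(M,X_l,\omega),\qquad l=1,\dots,p.$$
Its output is a function of $\omega$ and the final state. The maps $\Phi_{t,l}$ are arbitrary measurable functions, and the seed is not charged to memory.

**Theorem III.1.** *Suppose that sums over features are accumulated in words of $b\ge\log_2(np)$ bits. Then $T$ iterations of $LW$-$k$-means form an $(O(T),O(nkb))$ feature-streaming algorithm.*

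*Proof.* The state holds the last two partitions, the $n\times k$ table (5), and a bounded number of scalars. When $X_l$ arrives, use the current partition to compute $z_{1l},\dots,z_{kl}$, $D_l$ and $w_l$. Add the $l$th term of (5) to each table entry, and add $w_l$ to a running sum. At the end of the pass these sums give the new partition and the objective, so the stopping rule can be checked. The initial assignment takes one similar pass, with the $k$ observations chosen by the seed. ∎

**Remark 1.** Standardizing a column needs no extra state. The rule for $\alpha$ in [1] uses $k$-means iterations and one sum over features. Restarts and searches over $\lambda$ are covered when runs are compared by sums over features, with $T$ counting all iterations. The same argument covers $W$-$k$-means [2], sparse $k$-means [3] with one pass per bisection step, and marginal screening at a given threshold followed by power iteration. It also covers the fuzzy memberships and other coordinatewise divergences suggested as extensions in [1].

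## IV. A Lower Bound for Feature-Streaming Algorithms

### A. Two Coupling Lemmas

Let $\Omega$ be finite, let $Q$ be a law of $\zeta\in\Omega^N$, and let $\phi:\Omega\to\mathbb R$. Define
$$V(Q,\phi)=\sum_{i=1}^NE_Q\Big[\big(E_Q[\phi(\zeta_i)\mid\zeta_{<i}]\big)^2\Big].$$

**Lemma IV.1.** *For $j=1,2$, let $\phi_j:\Omega_j\to[-\kappa_j,\kappa_j]$ have uniform mean zero, where $\kappa_1\kappa_2\le1/4$. Let $R$ be the law of $N$ independent pairs with density $1+\phi_1\phi_2$. Any laws $Q_j$ on $\Omega_j^N$ have a coupling $\nu$ such that*
$$\begin{aligned}\mathrm{KL}(\nu\|R)\le{}&\mathrm{KL}(Q_1\|\mathsf U)+\mathrm{KL}(Q_2\|\mathsf U)-\sum_iE_{Q_1}\phi_1(\zeta_{1i})\,E_{Q_2}\phi_2(\zeta_{2i})\\&+2\kappa_2^2V(Q_1,\phi_1)+2\kappa_1^2V(Q_2,\phi_2).\end{aligned}$$

*Proof.* See Appendix A. ∎

**Lemma IV.2.** *Let $\phi:\Omega\to[-0.95,0.95]$ have uniform mean zero. For $y\in\{\pm1\}^N$, let $R_y$ have density $\prod_i(1+y_i\phi(\zeta_i))$. For any law $Q$ on $\Omega^N$ there are laws $\nu_y$ such that, for uniform $y$,*
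$$E_y\nu_y=Q,\qquad E_y\mathrm{KL}(\nu_y\|R_y)\le\mathrm{KL}(Q\|\mathsf U)+80V(Q,\phi).$$

*Proof.* See Appendix B. ∎

### B. The Lower Bound Theorem

**Theorem IV.1.** *Let $\theta$ be obtained from any fixed vector in $[-0.9,0.9]^p$ of norm $\Delta$ by a uniformly random permutation and independent uniform sign changes. Let $y$ be uniform and independent of $\theta$. The output laws of every $(T,m)$ feature-streaming algorithm satisfy*
$$E_{y,\theta}\,\mathrm{TV}\big(P^{\rm out}_{y,\theta},P_0^{\rm out}\big)\ \le\ \eta:=C\Lambda^{5/2}(1+\Delta^2)\sqrt{\frac{Tm}p}.$$

Informally, the difficulty is that the algorithm may briefly hold a lot of information about a relevant feature without recognizing it. The proof must use the fact that this information is forgotten. We generate the data down a binary tree of intervals, so that two features become correlated at the node that separates them. Each node is then charged only for the states at its endpoints and midpoint.

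*Proof.* Include the magnitudes $|r_{il}|$ in the seed and condition on the seed. By convexity of $\mathrm{TV}$, it suffices to treat the final state of a deterministic algorithm on sign matrices. Put
$$\tau=\frac1{200\Lambda},\qquad\gamma=10^{-10}\Lambda^{-4},\qquad\xi=(np)^{-7}.$$

Split $[p]$ recursively into two intervals whose sizes differ by at most one, until singletons remain. Write $I_1,I_2$ for the children of a node $I$. The tree has height $L=\lceil\log_2p\rceil\le1.5\Lambda$.

Until Step 5, $\theta$ is fixed. Call a node $I$ *light* if
$$\Gamma_I:=\sum_{l,l'\in I,\ l\ne l'}\theta_l^2\theta_{l'}^2\le\gamma .$$
Leaves are light, as are the descendants of a light node. Hence the maximal light nodes, called *blocks*, partition $[p]$.

Define linear functions on $\{\pm1\}^I$ by
$$S_{\{l\}}(z)=\theta_lz_l,\qquad S_I=\frac{S_{I_1}+S_{I_2}}{1-\tau}.$$
Then $S_I(z)=\sum_{l\in I}c_{I,l}\theta_lz_l$, where the coefficients $1\le c_{I,l}\le(1-\tau)^{-L}\le1.01$ do not depend on $\theta$. Let $\bar S_I$ be $S_I$ clipped to $[-t_I,t_I]$, where
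$$t_I=\min\{0.95,\ 6\sqrt\Lambda\,\|\theta_I\|\}.$$
The function $\bar S_I$ is odd, so it has mean zero.

**Step 1.** *If $I$ is light, then $\|\theta_I\|\le1$, $\|S_I\|_2\le1$ and $\|S_I-\bar S_I\|_2\le\xi$. If $I$ is also internal, then $t_{I_1}t_{I_2}\le\tau/4$.*

*Proof of Step 1.* Remove a coordinate of largest modulus from $\theta_I$ to obtain $\tilde\theta$. Then $\|\tilde\theta\|^4\le\|\theta_I\|^2\|\tilde\theta\|^2\le\Gamma_I\le\gamma$. It follows that $\|\theta_I\|\le0.91$, $\|S_I\|_2\le1$ and $|S_I|\le\sqrt p$.

By Hoeffding's inequality, $|S_I|>6\sqrt\Lambda\|\theta_I\|$ with probability at most $2(np)^{-17}$. Applying that inequality to the sum without its largest coordinate gives, outside another event of probability at most $2(np)^{-17}$,
$$|S_I|\le0.909+6\sqrt\Lambda\gamma^{1/4}<0.95.$$
Thus $\|S_I-\bar S_I\|_2^2\le4p(np)^{-17}\le\xi^2$. Finally, $t_{I_1}t_{I_2}\le36\Lambda\sqrt\gamma\le\tau/4$. □

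We now define the *null cascade* below a node $I$, started from a sign matrix $Z_I$ with $n$ rows and columns indexed by $I$. At a leaf, set $X_I=Z_I$. At an internal node:

1. Choose $B_I\subseteq[n]$ by including each row independently with probability $\tau$.
2. Replace the rows in $B_I$ by fresh independent uniform rows. Call their left and right parts $\zeta_{I_1}$ and $\zeta_{I_2}$.
3. Split the resulting matrix into $Z_{I_1}$ and $Z_{I_2}$, and continue independently below the two children.

The *tilted cascade* below a light node differs in one respect. At every internal node $I$, the fresh rows have density $1+\bar S_{I_1}\bar S_{I_2}/\tau$. This density is at least $3/4$ by Step 1, so the two cascades have the same support.

Define a law $\tilde P_{y,\theta}$ of $X$ as follows. Independently for each block $J$, draw $Z_J$ with independent rows of densities $1+y_i\bar S_J$, and run the tilted cascade.

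**Step 2.** *For every $y$, $\mathrm{TV}(\tilde P_{y,\theta},P_{y,\theta})\le3(np)^{-4}$.*

*Proof of Step 2.* The tilted cascade acts independently on the rows. Let $K_I$ be the linear map taking the density of an input row to that of the output row. It is a contraction in $L^1$. From the definitions,
$$K_I1=(K_{I_1}\otimes K_{I_2})(1+\bar S_{I_1}\bar S_{I_2}),\qquad K_IS_I=(K_{I_1}\otimes K_{I_2})(S_{I_1}+S_{I_2}).$$
Let $e_I$ and $o_I$ be the even and odd parts of $\prod_{l\in I}(1+\theta_lx_l)$. Under $P_{y,\theta}$, row $i$ of $X_I$ has density $e_I+y_io_I$. Moreover,
$$e_I=e_{I_1}e_{I_2}+o_{I_1}o_{I_2},\qquad o_I=o_{I_1}e_{I_2}+e_{I_1}o_{I_2}.$$

Put $\varepsilon_I=\max\{\|K_I1-e_I\|_1,\|K_IS_I-o_I\|_1\}$, which vanishes at leaves. Each of $K_I1$, $K_IS_I$, $e_I$ and $o_I$ has $L^1$ norm at most one. By Step 1, $\|\bar S_{I_1}\bar S_{I_2}-S_{I_1}S_{I_2}\|_1\le2\xi$. Comparing the two recursions gives
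$$\varepsilon_I\le2\varepsilon_{I_1}+2\varepsilon_{I_2}+2\xi,$$
and therefore $\varepsilon_I\le\frac23(4^L-1)\xi$.

For one row of a block $J$, the two densities differ in $L^1$ by at most $2\varepsilon_J+\xi\le6p^2\xi$. There are at most $np$ pairs of a row and a block, so $\mathrm{TV}\le3np^3\xi\le3(np)^{-4}$. □

Next we bring in the algorithm. Let $\mathbf M_j\in\{0,1\}^{Tm}$ list its states after $j$ columns in each of the $T$ passes. For $I=\{j+1,\dots,j'\}$, put $\Pi_I=(\mathbf M_j,\mathbf M_{j'})$. For $\pi=(\mathbf u,\mathbf v)$, let $\mathcal A_I(\pi)$ be the set of values of $X_I$ that, for every $t$, carry $u_t$ to $v_t$ under the maps of pass $t$.

Suppose that intervals $J$ partition $[p]$ and that values $\pi_J$ fit together. This means that neighbors share their common endpoint, the first pass starts at zero, and each later pass starts where the previous one ended. Induction along the run gives
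$$\Pi_J=\pi_J\text{ for all }J\iff X_J\in\mathcal A_J(\pi_J)\text{ for all }J.\tag{6}$$
In particular, $\{\Pi_I=\pi\}$ is the intersection of $\{X_I\in\mathcal A_I(\pi)\}$ with an event that depends only on $X_{I^c}$.

Let $\mathbb E$ denote expectation for the null cascade on the whole tree, started from a uniform $Z_{[p]}$. Here $X\sim P_0$, and the experiment does not involve $\theta$. Given $X_{I^c}$ and the row sets chosen at the strict ancestors of $I$, the matrix $Z_I$ is uniform. So $Z_I$ and the cascade below it are independent of $X_{I^c}$. Consequently:

> $(\ast)$ For $Z_I$ and the cascade below it, conditioning on $\Pi_I=\pi$ is the same as conditioning on $X_I\in\mathcal A_I(\pi)$.

Let $h^0_I(\pi,z)$ and $h_I^\theta(\pi,z)$ be the probabilities of $X_I\in\mathcal A_I(\pi)$ in the null and tilted cascades started from $z$. For light $I$, put
$$\mathcal L_I=\mathbb E\log\frac{h_I^0(\Pi_I,Z_I)}{h_I^\theta(\Pi_I,Z_I)}.$$
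This is finite, and it vanishes at leaves.

We use two random laws from the null experiment. If $J$ is a child of $I$, let $Q_J$ be the conditional law of $\zeta_J$ given $(Z_I,B_I,\Pi_{I_1},\Pi_{I_2})$. For any node $J$, let $Q^*_J$ be the conditional law of $Z_J$ given $\Pi_J$. Viewing matrices as sequences of rows, set
$$v_J=\mathbb EV(Q_J,\bar S_J),\qquad v_J^*=\mathbb EV(Q_J^*,\bar S_J).$$

**Step 3.** *For every light internal node $I$,*
$$\mathcal L_I\le\mathcal L_{I_1}+\mathcal L_{I_2}+C\Lambda^3\big(\|\theta_{I_2}\|^2v_{I_1}+\|\theta_{I_1}\|^2v_{I_2}\big).$$

*Proof of Step 3.* Fix $\Pi_I=\pi=(\mathbf u,\mathbf v)$ and $Z_I=z$. Consider a row set $B$ and a vector $\mathbf w$ of states between the two children. Put $\pi_1=(\mathbf u,\mathbf w)$ and $\pi_2=(\mathbf w,\mathbf v)$. For $\bullet\in\{0,\theta\}$, define
$$f_j^\bullet(\zeta)=h^\bullet_{I_j}(\pi_j,z_j[\zeta]),$$
where $z_j[\zeta]$ is the $I_j$ part of $z$ with the rows in $B$ replaced by $\zeta$.

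Let $\phi_j=\bar S_{I_j}/\sqrt\tau$, and let $R$ be as in Lemma IV.1 with $N=|B|$. Summing over the middle states gives
$$h_I^\bullet(\pi,z)=\sum_{B,\mathbf w}\Pr(B_I=B)\,g^\bullet(B,\mathbf w),$$
where $g^0=E_{\mathsf U}f_1^0\cdot E_{\mathsf U}f_2^0$ and $g^\theta=E_R[f_1^\theta f_2^\theta]$.

By $(\ast)$, the conditional probability of $(B,\mathbf w)$ is $\Pr(B_I=B)g^0/h_I^0$. Given also $(B,\mathbf w)$, the two fresh parts are independent with laws $Q_{I_j}\propto f_j^0\,\mathsf U$. The log-sum inequality now yields
$$\mathcal L_I\le\mathbb E\log(g^0/g^\theta).$$

Let $\nu$ be the coupling of $Q_{I_1}$ and $Q_{I_2}$ from Lemma IV.1, which applies with $\kappa_j=t_{I_j}/\sqrt\tau$ by Step 1. Use (1) for $g^\theta$, and its equality case for each factor of $g^0$:
$$\log\frac{g^0}{g^\theta}\le\sum_{j=1}^2E_{Q_{I_j}}\log\frac{f_j^0}{f_j^\theta}+\mathrm{KL}(\nu\|R)-\sum_{j=1}^2\mathrm{KL}(Q_{I_j}\|\mathsf U).$$
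The first sum has expectation $\mathcal L_{I_1}+\mathcal L_{I_2}$. Bound the rest by Lemma IV.1.

By conditional independence, the sum of products of means in that lemma has expectation
$$\mathbb E\sum_{i\in B_I}\phi_1(\zeta_{I_1,i})\phi_2(\zeta_{I_2,i}).$$
This is zero, because the fresh rows are uniform given $B_I$. For the last two terms, use $\kappa_j^2\le36\Lambda\|\theta_{I_j}\|^2/\tau$ and $V(Q,\phi_j)=V(Q,\bar S_{I_j})/\tau$. □

**Step 4.** *Let $\Pi=(\Pi_J)_{J\text{ a block}}$. Its laws satisfy*
$$E_y\mathrm{KL}\big(P_0^\Pi\,\|\,\tilde P_{y,\theta}^\Pi\big)\le\sum_{J\text{ a block}}(\mathcal L_J+80v_J^*).$$

*Proof of Step 4.* The blocks are independent under both laws. By (6), the left side equals
$$\sum_J\mathbb E\,E_y\log\frac{E_{\mathsf U}h_J^0(\Pi_J,\cdot)}{E_{R_y}h_J^\theta(\Pi_J,\cdot)},$$
where $R_y$ is as in Lemma IV.2 with $\phi=\bar S_J$.

By $(\ast)$, $Q_J^*\propto h_J^0(\Pi_J,\cdot)\,\mathsf U$. Take the laws $\nu_y$ that Lemma IV.2 provides for $Q_J^*$. Apply (1) with $\nu_y$ to the denominator, and its equality case to the numerator. Since $E_y\nu_y=Q_J^*$, the average over $y$ is at most
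$$E_{Q^*_J}\log(h_J^0/h_J^\theta)+80V(Q_J^*,\bar S_J).$$
Taking $\mathbb E$ proves the claim. □

**Step 5.** *$E_{y,\theta}\mathrm{KL}(P_0^\Pi\|\tilde P_{y,\theta}^\Pi)\le C\Lambda^5(1+\Delta^4)Tm/p$.*

*Proof of Step 5.* Let $Q$ be a law of sign matrices with columns $J$ that does not depend on $\theta$. Put $\mu_{il}=E_Q[\zeta_{il}\mid\zeta_{<i}]$. Pinsker's inequality, subadditivity of entropy and the chain rule give
$$\sum_{i,l}E_Q\mu_{il}^2\le2\,\mathrm{KL}(Q\|\mathsf U).$$
Hence the average of $V(Q,S_J)$ over the signed permutations of $\theta_J$ is
$$\frac{\|\theta_J\|^2}{|J|}\sum_{i,l}c_{J,l}^2E_Q\mu_{il}^2\le\frac{3\|\theta_J\|^2}{|J|}\mathrm{KL}(Q\|\mathsf U).$$

Now let $Q$ be $Q_J$ or $Q_J^*$. Then $\mathbb E\,\mathrm{KL}(Q\|\mathsf U)$ is a (conditional) mutual information with at most $3Tm$ bits of states, so it is at most $3Tm$. The rows are uniform before we condition on these states. For light $J$, Step 1 and Jensen's inequality therefore give
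$$\mathbb EV(Q,\bar S_J)\le2\,\mathbb EV(Q,S_J)+2n\xi^2.$$
So, averaged over the signed permutations of $\theta_J$, both $v_J$ and $v_J^*$ are at most
$$18\,Tm\,\|\theta_J\|^2/|J|+2n\xi^2.\tag{7}$$
These permutations leave the sibling of $J$ unchanged, and do not affect whether $J$ or any ancestor is light. We may thus insert (7) into Steps 3 and 4 when taking expectations over $\theta$.

For $l\ne l'$ we have $E\theta_l^2\theta_{l'}^2\le2\Delta^4/p^2$. Also, $\sum_I|I|\le Lp$ over internal nodes. Iterating Step 3 gives
$$E_\theta\sum_{J\text{ a block}}\mathcal L_J\le C\Lambda^3\sum_{I\text{ internal}}\Big(\frac{Tm\Delta^4|I|}{p^2}+n\xi^2\Big)\le C\Lambda^4(1+\Delta^4)\frac{Tm}p.$$

It remains to sum $v_J^*$ over the blocks, for which $\|\theta_J\|\le1$. If $J\ne[p]$ is a block, its parent $I$ is not light, and $|J|\ge|I|/3$. By Markov's inequality, $I$ fails to be light with probability at most $2|I|^2\Delta^4/(\gamma p^2)$. Hence
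$$E_\theta\sum_{J\text{ a block}}\frac1{|J|}\le\frac1p+\frac{12L\Delta^4}{\gamma p}\le\frac{C\Lambda^5(1+\Delta^4)}p.$$
Together with (7) and Step 4, this proves the claim. □

The vector $\Pi$ determines the final state. The theorem follows from Steps 2 and 5 by the triangle, Pinsker and Jensen inequalities. ∎

### C. Consequences for Clustering and Feature Selection

**Theorem IV.2.** *In the setting of Theorem IV.1, any output labeling $\hat y$ and output feature $\hat l$ satisfy*
$$E\,\mathrm{CER}\ge\frac12-\frac1{2\sqrt n}-\frac\eta2,\qquad\Pr(\theta_{\hat l}\ne0)\le\frac sp+\eta.$$
*In particular, run $LW$-$k$-means with $k=2$, any tuning, $b$-bit words and at most $T$ iterations in total. If*
$$Tnb\,\Lambda^5(1+\Delta^4)=o(p)$$
*and $n\to\infty$, its expected CER tends to $1/2$. The expected proportion of relevant features among those selected, taken as zero if none is selected, is at most $s/p+o(1)$.*

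*Proof.* Under $P_0$ the output is independent of $(y,\theta)$. In that case $E|\langle\hat y,y\rangle|\le\sqrt n$ and $\Pr(\theta_{\hat l}\ne0)=s/p$. Theorem IV.1 transfers these bounds, since $\mathrm{CER}\in[0,1/2]$.

For $LW$-$k$-means, apply Theorem III.1. One further pass can recompute the weights and keep the selected feature that comes first in a random order given by the seed. This feature is uniform among those selected. ∎

**Remark 2.** If an algorithm treats the order and the signs of the features symmetrically, its risk is the same for all signed permutations of $\theta$. Theorem IV.2 then holds for every fixed $\theta$.

**Remark 3.** The relevant features may also form an ordinary Gaussian mixture, by a change of measure of the kind used in [22]. Let $|\psi|\le1$ and $\int\psi\,dF=0$. Theorem IV.1 still holds if $x_{il}$ has $F$-density $1+\epsilon_{il}\psi$, since this randomization can be placed in the seed.

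Take $F=\frac12\mathcal N(\mu,1)+\frac12\mathcal N(-\mu,1)$ with $0<\mu\le1/(4\sqrt\Lambda)$. Put $a=3\mu\sqrt\Lambda$, and let $\psi$ be $\tanh(\mu x)/a$ clipped to $[-1,1]$. The law $\mathcal N(\pm\mu,1)$ has $F$-density $1\pm\tanh(\mu x)$. Clipping occurs only when $|x|>3\sqrt\Lambda$, which has probability at most $2(np)^{-2}$. So the bound, with $\Delta^2=9s\mu^2\Lambda$, covers $s$ Gaussian features with cluster means $\pm\mu$ among irrelevant features drawn from $F$.

## V. Sharpness of the Lower Bound

### A. Matching Algorithms

**Theorem V.1.** *In the model of Definition II.1, the following hold.*

1. *Let $\theta$ be flat with known $s$ and $a$. Suppose $\Delta^2\ge4\Lambda$ and $n\ge24\Lambda/a^4$. Then two passes and $O(n\Lambda+\Lambda^2p/\Delta^4)$ bits give $\mathrm{CER}=0$ with probability at least $1-4/(np)$.*
2. *Let $\theta$ be arbitrary, and let $n$, $\Delta$ and $n\Delta^4/p$ tend to infinity. Then power iteration on all features, with $\lceil\Lambda\rceil$ passes and $O(n\Lambda^2)$ bits, gives $\mathrm{CER}\to0$ in probability.*

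*Proof.* See Appendix C. ∎

Vanishing error also requires $m\gtrsim n$, because for each seed there are at most $2^m$ outputs. Hence, in either regime of Theorem V.1 and for $\|\theta\|_\infty\le0.9$, the least possible $Tm$ is
$$n+p/\Delta^4$$
up to powers of $\Lambda$. For flat signals, the two regimes together cover $n\gtrsim\min(s^2,p)/\Delta^4$, up to logarithms. This is the range in which polynomial-time clustering is believed possible in the Gaussian model [9], [10].

With nearly linear memory and polylogarithmically many passes, part 2 is optimal up to logarithms, although it selects no features.

### B. The Global Optimum of $LW$-$k$-means

**Theorem V.2.** *Let $F=\mathcal N(0,1)$, and let $\theta$ be flat of fixed strength $a\in(0,0.9]$. Take $k=2$, fix $\beta$, and suppose that $d_*=\alpha p^2/\lambda$ is a constant in $(1-2a^2/\pi,\,1)$. If $s\to\infty$ and $\log p=o(n)$, then the global minimizers of (3) have $\mathrm{CER}\to0$ in probability. With probability tending to one, their nonzero weights are exactly those of the relevant features.*

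*Proof.* See Appendix D. ∎

Theorems IV.2 and V.2 establish the first example of Section I-C, for polylogarithmic word length. On such data, the consistent estimator cannot be computed by any feature-streaming algorithm with $Tm\le p^{0.99}$.

## VI. Conclusion and Future Works

When marginal distributions do not identify the relevant features, feature-by-feature clustering needs $Tm\gtrsim p/\Delta^4$, up to logarithms, whatever the sparsity. A distribution-free guarantee for the $LW$-$k$-means algorithm with polylogarithmically many iterations therefore cannot extend beyond $p\approx n\Delta^4$. Going further requires assumptions on the marginals, more iterations, or a larger state, such as stored columns that can be compared directly.

We have not closed the logarithmic gap between the bounds. The dependence on the number of clusters is also open. Another question is how quickly the barrier disappears as the relevant marginals move away from the irrelevant ones.

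## Appendix: Proofs of the Remaining Lemmas and Theorems

### A. Proof of Lemma IV.1

Generate the pairs in order. At step $i$, let $q_j$ be the conditional law of $\zeta_{ji}$ under $Q_j$ given its own past, and put $\mu_{ji}=E_{q_j}\phi_j$. Draw the pair with density
$$A_i=1+(\phi_1-\mu_{1i})(\phi_2-\mu_{2i})$$
relative to $q_1\otimes q_2$. This density is nonnegative because $4\kappa_1\kappa_2\le1$, and its marginals are $q_1$ and $q_2$. The resulting law $\nu$ is therefore a coupling of $Q_1$ and $Q_2$.

With $G_i=1+\phi_1(\zeta_{1i})\phi_2(\zeta_{2i})\ge3/4$,
$$\mathrm{KL}(\nu\|R)-\sum_j\mathrm{KL}(Q_j\|\mathsf U)=\sum_iE_\nu\log(A_i/G_i).$$
The inequality $\log x\le x-1$ gives
$$A\log(A/G)\le(A-G)+(A-G)^2/G.\tag{8}$$
Here $A_i-G_i=-\mu_{1i}(\phi_2-\mu_{2i})-\mu_{2i}\phi_1$, and the two terms are orthogonal under $q_1\otimes q_2$. Hence
$$E_\nu\log\frac{A_i}{G_i}\le-E_\nu\mu_{1i}\mu_{2i}+\frac43\big(\kappa_2^2E\mu_{1i}^2+\kappa_1^2E\mu_{2i}^2\big).\tag{9}$$

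Next, let $H_j$ be any function of $\zeta_j$, and let $\delta_{ji}$ be its Doob martingale differences under $Q_j$. By construction, these remain martingale differences for the joint filtration under $\nu$. Moreover,
$$\big|E_\nu[\delta_{1i}\delta_{2i}\mid\text{past}]\big|=\prod_{j=1}^2\big|E_{q_j}\delta_{ji}(\phi_j-\mu_{ji})\big|\le\kappa_1\kappa_2\prod_{j=1}^2\big(E_{q_j}\delta_{ji}^2\big)^{1/2}.$$
Summing over $i$ and applying Cauchy–Schwarz gives
$$|\mathrm{Cov}_\nu(H_1,H_2)|\le\kappa_1\kappa_2\sqrt{EH_1^2\,EH_2^2}\le\tfrac12\big(\kappa_2^2EH_1^2+\kappa_1^2EH_2^2\big).$$

Apply this with $H_j=\mu_{ji}$, whose mean is $E_{Q_j}\phi_j(\zeta_{ji})$. Substitute in (9) and sum over $i$. Since $\frac43+\frac12<2$, the lemma follows. ∎

### B. Proof of Lemma IV.2

Put $\mu_i=E_Q[\phi(\zeta_i)\mid\zeta_{<i}]$ and
$$\psi_i=\frac{\phi(\zeta_i)-\mu_i}{1+|\mu_i|},\qquad\nu_y=Q\prod_i(1+y_i\psi_i).$$
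Since $|\psi_i|\le1$ and $E_Q[\psi_i\mid\zeta_{<i}]=0$, each $\nu_y$ is a probability law. Averaging the product over $y$ gives $E_y\nu_y=Q$. In the joint law of $(y,\zeta)$, the sign $y_i$ is independent of $\zeta_{<i}$.

Let $A_i=1+y_i\psi_i$ and $G_i=1+y_i\phi(\zeta_i)\ge1/20$. Then
$$E_y\mathrm{KL}(\nu_y\|R_y)-\mathrm{KL}(Q\|\mathsf U)=\sum_iE_QE_{y_i}\big[A_i\log(A_i/G_i)\big].$$
The difference $A_i-G_i=y_i(\psi_i-\phi(\zeta_i))$ has mean zero over $y_i$ and modulus at most $2|\mu_i|$. By (8), the $i$th term is at most $80E_Q\mu_i^2$. ∎

### C. Proof of Theorem V.1

Both algorithms use only the sign matrix $\mathcal E=(\epsilon_{il})$.

*Part 1.* The first pass adapts the sliding-window collision test for the needle problem described in [16]. Let $n_0=\lceil24\Lambda/a^4\rceil$ and $\rho_{ll'}=n_0^{-1}\sum_{i\le n_0}\epsilon_{il}\epsilon_{il'}$. By Hoeffding's inequality, except with probability $1/(np)$, all distinct pairs satisfy $|\rho_{ll'}-\theta_l\theta_{l'}|<a^2/2$. On this event, $|\rho_{ll'}|>a^2/2$ exactly when both features are relevant, and then $\rho_{ll'}$ has the sign of $\theta_l\theta_{l'}$.

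Let $h=\lceil4p/s\rceil$. Since $s\ge\Delta^2\ge4$, at least $s/2$ relevant features are followed by another within $h$ positions. Use the seed to mark each feature independently with probability $2\Lambda/s$. Keep the first $n_0$ signs of each marked feature for $h$ steps, and compare every arriving feature with those stored. One of the $s/2$ features is marked except with probability $e^{-\Lambda}$. We then identify a relevant feature $l_0$ and retain its signs.

By Chernoff's inequality, except with probability $1/(np)$, every window contains $O(\Lambda p/s^2+\Lambda)$ marked features. Abort if this fails. The memory is $O(\Lambda^2p/\Delta^4+n\Lambda)$.

In the second pass, accumulate for each $i$ the sum of $\mathrm{sign}(\rho_{l_0l})\epsilon_{il}$ over all $l$ with $|\rho_{l_0l}|>a^2/2$. On the events above, this equals $\sum_l\mathrm{sign}(\theta_l)\epsilon_{il}$ up to a common sign. By Hoeffding's inequality, the latter sums have signs $y_i$ for all $i$, except with probability $ne^{-\Delta^2/2}\le1/(np)$.

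*Part 2.* Let $G=\mathcal E\mathcal E'-pI$. The product $Gv=\sum_l\mathcal E_l\langle\mathcal E_l,v\rangle-pv$ takes one pass. Start from a uniformly random coordinate vector and multiply $\lceil\Lambda\rceil$ times. All entries are integers of $O(\Lambda^2)$ bits.

Write $\mathcal E=y\theta'+W$. Then $EWW'=(p-\Delta^2)I$ and $E\|W\theta\|^2\le n\Delta^2$. By (2),
$$\|G-\Delta^2yy'\|=O_P\big(\sqrt{np}+n+n\Delta+\Delta^2\big)=o_P(n\Delta^2).$$
Thus a leading unit eigenvector is within $o_P(1)$ of $y/\sqrt n$, and all other eigenvalues are $o_P(1)$ times the leading one.

With probability tending to one, the starting vector has inner product at least $1/(2\sqrt n)$ in modulus with this eigenvector. The normalized final iterate is therefore within $o_P(1)$ of $\pm y/\sqrt n$. Its signs have vanishing CER. ∎

### D. Proof of Theorem V.2

Put $d_l=D_l/n$. Substituting (4) in (3) shows that an optimal partition maximizes $\sum_lg(d_l)$, where
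$$g(d)=(d_*-d)_+^{\beta/(\beta-1)}\,d^{-1/(\beta-1)}.$$
Feature $l$ is selected exactly when $d_l<d_*$. If $P$ is the projection onto the span of the two cluster indicators, then $nd_l=\|X_l\|^2-\|PX_l\|^2$. The estimates below hold with probability tending to one.

Every column is marginally $\mathcal N(0,I)$, and $\log p=o(n)$. Hence $\|X_l\|^2=n+o(n)$ uniformly in $l$, and $\langle X_l,X_{l'}\rangle=o(n)$ uniformly over distinct irrelevant features. Also, for $n\ge4$,
$$\Pr(\chi^2_{n-2}\le n/100)\le(e/50)^{(n-2)/2}.$$
A union bound over at most $2^np$ choices gives $d_l\ge1/100$ for all features and partitions. On this range, $g$ is bounded and Lipschitz.

A selected irrelevant feature has $\|PX_l\|^2\ge(1-d_*-o(1))n$. Since $P$ has rank two, any fixed number of irrelevant columns satisfy $\sum\|PX_l\|^2\le(2+o(1))n$. So at most $2/(1-d_*)$ of them are selected, and they contribute $O(1)$ to $\sum_lg(d_l)$.

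Let $\mu=a\sqrt{2/\pi}$ and write $X_l=\mu\,\mathrm{sign}(\theta_l)y+W_l$. Applying (2) conditionally on $y$ gives, for every partition,
$$\frac1{ns}\sum_{l\text{ relevant}}\|PW_l\|^2\le\frac{C(n+s)}{ns}=o(1).$$
Consequently, uniformly over partitions,
$$\frac1s\sum_lg(d_l)=g\big(1-\mu^2\|Py\|^2/n\big)+o(1).$$
The true partition has $Py=y$. The function $g$ is nonincreasing, and it is strictly decreasing near $1-\mu^2<d_*$. Every optimal partition therefore has $\|y-Py\|^2=o(n)$. Since $Py$ is constant on each cluster and $y$ is asymptotically balanced, $\mathrm{CER}\to0$.

Finally, fix $\delta\in(0,1/2)$. At most $e^{nH(\delta)}$ partitions have $\mathrm{CER}\le\delta$, where $H$ is the binary entropy. For each of them, the subgaussian tail bound gives $\Pr(\|PW_l\|^2>u\mid y)\le4e^{-u/C}$. A union bound yields
$$\max_l\|PW_l\|^2/n\le CH(\delta)+o(1)$$
for all these partitions. Since $\delta$ is arbitrary, this maximum is $o_P(1)$ at an optimum. Thus, uniformly, $d_l\to1-\mu^2<d_*$ for relevant features and $d_l\to1>d_*$ for irrelevant ones. ∎
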